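\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for nonmonotone globalized Anderson acceleration for contractive and nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bian and Li recently introduced a nonmonotone safeguard for Anderson acceleration (AA). For a contraction with factor $c$, they proved global convergence. If the mapping is also differentiable at its fixed point and the coefficients are bounded, they proved eventual reduction to pure AA, $r$-linear convergence for every memory size $m$, and residual $q$-linear convergence for $m=1$, with factors at most $c$. We give a shorter, self-contained proof under the same hypotheses. The main observation is that the triangle inequality removes the oldest stored residual from the linearization error of an Anderson step. The resulting estimate yields all three local conclusions, and for $m=1$ it is already the $q$-linear bound. A second inequality gives global residual convergence for both contractive and nonexpansive mappings. The theorem on the class-agnostic parameter rule follows from the same two inequalities.
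\end{abstract}

\noindent\textbf{Keywords:} Anderson acceleration, nonmonotone safeguard, linear convergence, contraction, nonexpansive mapping.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 65H10, 65B05, 47H09

\section{Introduction}

Given a mapping $G:\mathbb{R}^n\to\mathbb{R}^n$ with residual $F(u):=G(u)-u$, we are concerned with the equation
\[
  u=G(u).
\]
The Picard iteration $u_{k+1}=G(u_k)$ solves it when $G$ is a contraction. The Krasnosel'ski\u{\i}--Mann (KM) iteration $u_{k+1}=u_k+\lambda F(u_k)$ with $\lambda\in(0,1)$ solves it when $G$ is nonexpansive in the Euclidean norm $\|\cdot\|$ and has a fixed point. Both can be slow.

Anderson acceleration (AA) \cite{Anderson} tries to do better by reusing a window $I_k$ of at most $m+1$ recent indices. In its pure form, it sets
\begin{equation}\label{eq:AA}
  u_{k+1}=\sum_{j\in I_k}\alpha_j^kG(u_j),
\end{equation}
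with coefficients that solve
\begin{equation}\label{eq:LS}
  \min_{\alpha}\ \Big\|\sum_{j\in I_k}\alpha_jF(u_j)\Big\|
  \quad\text{s.t.}\quad \sum_{j\in I_k}\alpha_j=1.
\end{equation}

The local theory begins with Toth and Kelley \cite{TK}, who obtained $r$-linear convergence for smooth contractions by linearizing at the fixed point and assuming bounded coefficients. Chen and Kelley \cite{CK} weakened the smoothness requirement, and Bian et al.\ \cite{BC,BCK} treated classes of nonsmooth mappings. Pollock and Rebholz \cite{PR} derived a one-step bound from which the newest residual can be factored out, using a Lipschitz derivative and sufficiently independent residual differences. Lerman and Zhang \cite{LZ} determined when AA improves on the contraction factor of an affine mapping.

Far from the solution, pure AA can fail even for contractions, as Mai and Johansson \cite{MJ} showed. Quartz et al.\ \cite{QLD} identified $(3+2\sqrt5)/11$ as the sharp threshold on the Lipschitz constant for global convergence of pure AA(1). For differentiable mappings up to this threshold, they also bounded the residual $q$-factor by the norm of the derivative at the fixed point. Zhang et al.\ \cite{ZOB}, Fu et al.\ \cite{FZB} and Ouyang et al.\ \cite{OTMD} secured global convergence through safeguards and regularization. Bian and Li \cite{BL} proposed GlobAA($m$), which leaves \eqref{eq:LS} unchanged. It compares the residual of the Anderson point with the largest stored residual and takes a KM step if the decrease is too small. To our knowledge, theirs is the only existing convergence proof for this method.

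The contribution of this paper is a simpler proof of the main result of \cite{BL}, the global linear convergence of GlobAA($m$) for contractions. That result consists of Theorems 2.7, 2.10 and 2.11 of \cite{BL}, collected here as Theorem~\ref{thm:main}. The original analysis bounds the linearization error in terms of all $m+1$ stored residuals. This is too weak to give $q$-linear convergence directly, so the case $m=1$ needs a second analysis built on the first. We observe that the weighted residuals in \eqref{eq:LS} have a sum of norm at most $\|F(u_k)\|$, so the oldest of them is controlled by the others. Only the newest $m$ residuals then enter the error, and the second analysis becomes unnecessary. The $r$-linear rate follows by the ratio test, and global convergence by a telescoping sum. We also recover the other two theorems of \cite{BL}, Theorems 2.15 and 2.17. No result of \cite{BL} or of the AA literature is assumed.

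Section~\ref{sec:alg} recalls the algorithm and proves the inequality behind its global behavior. Subsections~\ref{sec:con}, \ref{sec:non} and \ref{sec:agn} treat contractive mappings, nonexpansive mappings and the class-agnostic rule, in that order. Section~\ref{sec:end} concludes. Since the algorithm is unchanged, we refer to \cite[Section 3]{BL} for numerical experiments.

\section{The Globalized Anderson Algorithm}\label{sec:alg}

We restate \cite[Algorithm 1]{BL}, labeling each coefficient by the iterate to which it belongs. With $m_k$ denoting the current memory size, write
\[
  I_k:=\{k-m_k,\dots,k\},\qquad r_k:=\|F(u_k)\|,\qquad W_k:=\max_{j\in I_k}r_j .
\]

\begin{algo}[GlobAA($m$)]
Take $u_0\in\mathbb{R}^n$, an integer $m\ge1$ and $\lambda\in(0,1]$, and put $m_0=0$. For $k=0,1,\dots$, as long as $r_k>0$, do the following.
\begin{enumerate}
\item Select $\gamma_k\in(0,1)$, compute $\{\alpha_j^k\}_{j\in I_k}$ from \eqref{eq:LS}, and form $v_k=\sum_{j\in I_k}\alpha_j^kG(u_j)$.
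\item (Anderson step) If
\begin{equation}\label{eq:AC}
  \|F(v_k)\|\le\gamma_kW_k, \tag{AC}
\end{equation}
put $u_{k+1}=v_k$ and $m_{k+1}=\min\{m,m_k+1\}$.
\item (KM step) Otherwise, put $u_{k+1}=(1-\lambda)u_k+\lambda G(u_k)$ and $m_{k+1}=0$.
\end{enumerate}
\end{algo}

A run that stops has found a fixed point, so we consider only runs with $r_k>0$ for all $k$. The following lemma serves both classes of mappings.

\begin{lemma}\label{lem:window}
Let $G$ be Lipschitz continuous with constant $c\le1$. Put $\sigma:=1-\lambda+\lambda c\le 1$ and $\hat\gamma_k:=\max\{\gamma_k,\dots,\gamma_{k+m}\}$. Then $\{W_k\}$ is non-increasing, and for every $k\ge0$,
\begin{align}
  r_{k+1}&\le\max\{\sigma r_k,\ \gamma_kW_k\},\label{eq:step}\\
  W_{k+m+1}&\le\max\{r_{k+1},\ \hat\gamma_kW_k\}.\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
A KM step has $F(u_{k+1})=G(u_{k+1})-G(u_k)+(1-\lambda)F(u_k)$ and $\|u_{k+1}-u_k\|=\lambda r_k$, hence $r_{k+1}\le\sigma r_k$. Together with \eqref{eq:AC}, this gives \eqref{eq:step}. In particular $r_{k+1}\le W_k$, and $I_{k+1}\subset I_k\cup\{k+1\}$ shows that $W_{k+1}\le W_k$.

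For $k<j\le k+m$, \eqref{eq:step} now gives $r_{j+1}\le\max\{r_j,\hat\gamma_kW_k\}$. So none of $r_{k+1},\dots,r_{k+m+1}$ exceeds $\max\{r_{k+1},\hat\gamma_kW_k\}$, which proves \eqref{eq:window}.
\end{proof}

\begin{remark}
Following the maximum over a window is the classical device of Grippo et al.\ \cite{GLL}. The bound \eqref{eq:step} and the monotonicity of $W_k$ are proved as in \cite{BL}. Inequality \eqref{eq:window} merges two estimates that are derived separately there, in the proofs of Theorems 2.7 and 2.15.
\end{remark}

\subsection{Global linear convergence for contractive mappings}\label{sec:con}

The hypotheses are those of \cite[Assumptions 2.2, 2.3 and 2.5]{BL}.

\begin{assumption}\label{ass:G}
(i) $G$ is a contraction on $\mathbb{R}^n$ with factor $c<1$. (ii) The derivative $G'(u^*)$ exists, where $u^*$ is the fixed point of $G$.
\end{assumption}

\begin{assumption}\label{ass:alpha}
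There is a constant $M\ge1$ such that, for all $k$,
\[
  \Big\|\sum_{j\in I_k}\alpha_j^kF(u_j)\Big\|\le r_k,\qquad
  \sum_{j\in I_k}\alpha_j^k=1,\qquad
  \sum_{j\in I_k}|\alpha_j^k|\le M.
\]
\end{assumption}

\begin{assumption}\label{ass:gamma}
The sequence $\{\gamma_k\}\subset(0,1)$ is non-decreasing, tends to $1$, and satisfies $\sum_k(1-\gamma_k)=\infty$.
\end{assumption}

Every solution of \eqref{eq:LS} meets the first two conditions of Assumption~\ref{ass:alpha}.

\begin{theorem}[{\cite[Theorems 2.7, 2.10 and 2.11]{BL}}]\label{thm:main}
Under Assumptions~\ref{ass:G}(i) and \ref{ass:gamma}, the iterates of GlobAA($m$) satisfy $r_k\to0$ and $u_k\to u^*$. If Assumptions~\ref{ass:G}(ii) and \ref{ass:alpha} hold as well, then:
\begin{itemize}
\item[(a)] condition \eqref{eq:AC} holds for all large $k$, so that the method eventually performs only the pure AA update \eqref{eq:AA};
\item[(b)] for every $m\ge1$,
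\[
  \limsup_{k\to\infty}\Big(\frac{r_k}{r_0}\Big)^{1/k}\le c,\qquad
  \limsup_{k\to\infty}\Big(\frac{\|u_k-u^*\|}{\|u_0-u^*\|}\Big)^{1/k}\le c;
\]
\item[(c)] for $m=1$, $\ \limsup_{k\to\infty}r_{k+1}/r_k\le c$.
\end{itemize}
\end{theorem}

\subsubsection{Convergence from every initial point}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:main}]
Let $L:=\lim_kW_k$. Since $\sigma<1$, we have $\gamma_k\ge\sigma$ for large $k$. For such $k$, \eqref{eq:step} gives $r_{k+1}\le\gamma_kW_k$, and then \eqref{eq:window} gives $W_{k+m+1}\le\hat\gamma_kW_k$. Therefore
\[
  (1-\hat\gamma_k)L\le W_k-W_{k+m+1}.
\]
The right-hand sides telescope to a sum of at most $(m+1)W_0$, whereas $\sum_k(1-\hat\gamma_k)=\sum_k(1-\gamma_{k+m})=\infty$. Hence $L=0$, and $(1-c)\|u_k-u^*\|\le r_k\le W_k\to0$.
\end{proof}

\subsubsection{Reduction to pure AA and the convergence factors}

The next proposition completes the proof of Theorem~\ref{thm:main}. Its hypotheses on $G$ are local, so that it also applies in subsection~\ref{sec:agn}.

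\begin{proposition}\label{prop:local}
Let $G$ be differentiable at a fixed point $u^*$, and suppose that, for some $c<1$,
\begin{equation}\label{eq:calm}
  \|G(u)-u^*\|\le c\|u-u^*\|\quad\text{for all $u$ near $u^*$}.
\end{equation}
If a run of GlobAA($m$) satisfies Assumption~\ref{ass:alpha}, $u_k\to u^*$ and $\gamma_k\to1$, then conclusions (a)--(c) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
As the coefficients sum to one, we may translate so that $u^*=0$. By \eqref{eq:calm}, $r_j\to0$ and
\begin{equation}\label{eq:error}
  \|G(u_j)\|\le\|u_j\|\le\frac{r_j}{1-c}\quad\text{for large }j.
\end{equation}
We write $\alpha_j$ for $\alpha_j^k$, and in Steps 1 and 2 the index $j$ ranges over $I_k$. Define
\[
  S_k:=\sum_j|\alpha_j|r_j,\qquad U_k:=\max\{r_j:\ j\in I_k,\ j>k-m\}.
\]
Thus $r_k\le U_k\le W_k$, and $U_k=r_k$ when $m=1$.

\textbf{Step 1:} Removal of the oldest residual. The terms of $S_k$ with $j>k-m$ add up to at most $MU_k$. If the term $j=k-m$ is present, the triangle inequality bounds it by
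\[
  \|\alpha_{k-m}F(u_{k-m})\|\le\Big\|\sum_j\alpha_jF(u_j)\Big\|+\sum_{j>k-m}|\alpha_j|r_j\le r_k+MU_k.
\]
Hence $S_k\le(1+2M)U_k\to0$.

\textbf{Step 2:} Linearization. Write $G(u)=Au+R(u)$ with $A=G'(0)$ and $R(u)=o(\|u\|)$. By \eqref{eq:calm}, $\|A\|\le c$. Since $v_k-\sum_j\alpha_ju_j=\sum_j\alpha_jF(u_j)$, we have
\[
  F(v_k)=G(v_k)-\sum_j\alpha_jG(u_j)
  =A\sum_j\alpha_jF(u_j)+R(v_k)-\sum_j\alpha_jR(u_j).
\]
By \eqref{eq:error}, $\|v_k\|\le S_k/(1-c)$ for large $k$, and $R(u_j)=o(r_j)$. The last two terms are therefore $o(S_k)$, and Step 1 gives
\begin{equation}\label{eq:key}
  \|F(v_k)\|\le c\,r_k+o(U_k).
\end{equation}

\textbf{Step 3:} The three conclusions. The right-hand side of \eqref{eq:key} is at most $(c+o(1))W_k$, and $\gamma_k\to1$. This proves (a). Consequently $r_{k+1}\le c\,r_k+o(U_k)$, which for $m=1$ is (c).

For (b), fix $\epsilon\in(0,1)$ and put $V_k:=r_k+\epsilon r_{k-1}+\dots+\epsilon^kr_0$. Then $r_k\le V_k$ and $U_k\le\epsilon^{-m}V_k$, so
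\[
  V_{k+1}=r_{k+1}+\epsilon V_k\le(c+\epsilon+o(1))V_k.
\]
It follows that $\limsup_kr_k^{1/k}\le\limsup_kV_k^{1/k}\le c+\epsilon$. Let $\epsilon\to0$ and use \eqref{eq:error}. Positive constant factors do not affect these upper limits, so both bounds in (b) follow.
\end{proof}

\begin{remark}
Step 2 is the usual linearization at the fixed point \cite{BL,CK,TK}. Weighted sums of past values such as $V_k$ are a familiar tool for iterations with delays; see, e.g., \cite{HY}. The main departure from \cite{BL} is Step 1. Their estimate (2.10) has $o(W_k)$ where \eqref{eq:key} has $o(U_k)$, and for $m=1$ it does not control $r_{k+1}/r_k$ when $r_k$ is much smaller than $r_{k-1}$. To reach (c), they first prove (b) and deduce by contradiction that $r_k\le(c+2\epsilon)r_{k-1}$ infinitely often. They then estimate the explicit solution of \eqref{eq:LS} at those indices, linearize a second time, and propagate the inequality by induction. Step 1 replaces this whole argument.
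\end{remark}

\begin{remark}
The proof gives somewhat more than Theorem~\ref{thm:main} states.
\begin{itemize}
\item[(i)] Condition \eqref{eq:calm} holds for every $c>\|G'(u^*)\|$, so (b) and (c) hold with $\|G'(u^*)\|$ in place of $c$.
\item[(ii)] Neither the inner product nor exact minimization in \eqref{eq:LS} was used. The theorem, including (c), is valid in any norm and for any coefficients satisfying Assumption~\ref{ass:alpha}.
\item[(iii)] Assumption~\ref{ass:gamma} entered only through $\gamma_k\to1$ and $\sum_k(1-\hat\gamma_k)=\infty$. This covers the weaker conditions of \cite[Remark 2.8]{BL}.
\end{itemize}
\end{remark}

\subsection{Residual convergence for nonexpansive mappings}\label{sec:non}

We now work under \cite[Assumptions 2.12 and 2.13]{BL}.

\begin{assumption}\label{ass:non}
$G$ is Lipschitz continuous on $\mathbb{R}^n$ with constant $1$ and has a fixed point $u^*$.
\end{assumption}

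\begin{assumption}\label{ass:theta}
There is a non-decreasing function $\Theta:[0,1]\to[0,1)$, vanishing exactly at $0$, such that $0<\gamma_k\le1-\Theta(W_k/W_0)$ for all $k$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.15]{BL}}]\label{thm:non}
Under Assumptions~\ref{ass:non} and \ref{ass:theta}, GlobAA($m$) with $\lambda\in(0,1)$ satisfies $r_k\le W_k\to0$.
\end{theorem}

\begin{proof}
Suppose that $L:=\lim_kW_k>0$. Then every $\gamma_k$ is at most $\gamma:=1-\Theta(L/W_0)<1$. For all large $k$ we have $\gamma W_k<L\le W_{k+m+1}$, so \eqref{eq:window} forces
\[
  r_{k+1}\ge L>\gamma_kW_k.
\]
Thus every late step is a KM step, and every late residual is at least $L$. Expanding the square, as in the classical analysis of the KM iteration \cite[Chapter 5]{BaC}, gives for all large $k$
\begin{align*}
  \|u_{k+1}-u^*\|^2&=(1-\lambda)\|u_k-u^*\|^2+\lambda\|G(u_k)-u^*\|^2-\lambda(1-\lambda)r_k^2\\
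  &\le\|u_k-u^*\|^2-\lambda(1-\lambda)L^2.
\end{align*}
A nonnegative sequence cannot decrease by a fixed positive amount at every step, so $L=0$.
\end{proof}

\begin{remark}
Because \eqref{eq:window} holds at every index, neither global argument has to distinguish between finitely and infinitely many Anderson steps, or pass to a subsequence, as both do in \cite{BL}. The proof above needs only that $\Theta$ is bounded away from zero on $[L/W_0,1]$, so it also covers \cite[Remark 2.16]{BL}.
\end{remark}

\subsection{The class-agnostic strategy}\label{sec:agn}

For use when the class of $G$ is unknown, Bian and Li proposed the rule
\begin{equation}\label{eq:rule}
  \gamma_k=1-\max\Big\{\frac1{k+2},\ \frac{W_k}{2W_0}\Big\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 2.17]{BL}}]\label{thm:agn}
Let Assumption~\ref{ass:non} hold, and run GlobAA($m$) with $\lambda\in(0,1)$ and the rule \eqref{eq:rule}. Then $r_k\to0$. If $G$ is contractive with factor $c<1$ in a neighborhood of $u^*$, then $G$ has no other fixed point and $u_k\to u^*$. If, in addition, $G'(u^*)$ exists and Assumption~\ref{ass:alpha} holds, then conclusions (a)--(c) of Theorem~\ref{thm:main} hold.
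\end{theorem}

\begin{proof}
The proof that $W_{k+1}\le W_k$ in Lemma~\ref{lem:window} requires of $\gamma_k$ only that $\gamma_k\le1$. So $W_k\le W_0$, and \eqref{eq:rule} gives $\gamma_k\in[1/2,1)$. Assumption~\ref{ass:theta} holds with $\Theta(t)=t/2$. By Theorem~\ref{thm:non}, $r_k\le W_k\to0$, and hence $\gamma_k\to1$.

Next we use the segment argument of \cite{BL}. Let $G$ be contractive with factor $c$ on the closed ball of radius $\rho>0$ about $u^*$. Given $u$, let $w$ be the point of the segment $[u^*,u]$ at distance $d:=\min\{\rho,\|u-u^*\|\}$ from $u^*$. Then $\|G(u)-u^*\|\le\|u-w\|+cd=\|u-u^*\|-(1-c)d$, and so
\[
  \|F(u)\|\ge(1-c)\min\{\rho,\|u-u^*\|\}.
\]
This gives uniqueness and, since $r_k\to0$, also $u_k\to u^*$. Proposition~\ref{prop:local} yields the last assertion.
\end{proof}

\section{Conclusion}\label{sec:end}

All five convergence theorems of Bian and Li for GlobAA($m$) follow from two elementary inequalities. The window inequality \eqref{eq:window} drives the residuals to zero for contractive and for nonexpansive mappings. The local estimate \eqref{eq:key}, whose error omits the oldest residual of a full window, gives the reduction to pure AA and both convergence factors, with no separate analysis of memory one. As in \cite{BL}, boundedness of the coefficients is assumed for the local conclusions and is not needed for global convergence.

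\end{document}
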